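\documentclass[fleqn]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\set}[1]{\{#1\}}
\newcommand{\lit}{\mathit{lit}}
\newcommand{\expand}{\mathit{expand}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Red}{\mathsf{Red}}
\newcommand{\Exp}{\mathsf{Exp}}
\newcommand{\Uni}{\mathsf{Uni}}
\newcommand{\RedS}{\mathsf{Red}^{\mathrm{str}}}
\newcommand{\UniS}{\mathsf{Uni}^{\mathrm{str}}}
\newcommand{\Par}{\mathrm{Par}}
\newcommand{\Echo}{\mathrm{Echo}}
\newcommand{\rinit}{\textup{(init)}}
\newcommand{\rres}{\textup{(res)}}
\newcommand{\rred}{\textup{($\forall$red)}}
\newcommand{\rexp}{\textup{($\forall$exp-res)}}

\begin{document}

\title{On Quantifier Alternation in the Unified Calculus for CEGAR Based QBF Solving}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
CEGAR based solvers for quantified Boolean formulas refine by partial expansion or by clausal abstraction.
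Tentrup's unified calculus contains both techniques and is exponentially stronger than the better of the two on a family with linearly many quantifier blocks.
We determine how this advantage depends on the prefix.
For formulas with at most $d\ge2$ universal blocks and a unified refutation of size $S$, where $S/d$ exceeds an absolute constant, the better pure calculus needs size $(\Theta(S/d))^{\lfloor d/2\rfloor+1}$ in the worst case.
With Tentrup's strengthening rule, five quantifier blocks already give an exponential advantage.
A probabilistic construction yields formulas with $N$ variables and polynomially many clauses whose refutations are polynomial in the full calculus, but have size $2^{\Omega(N)}$ if either expansion or strengthening is removed.
With four blocks, the full calculus has no superpolynomial advantage over choosing between expansion and strengthened clausal abstraction.
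\end{abstract}

\section{Introduction}

Counterexample guided abstraction refinement (CEGAR) is a leading method for deciding quantified Boolean formulas (QBFs).
The solver RAReQS~\cite{JKMC} refines by expanding universal variables, whereas Qesto~\cite{JM15a} and CAQE~\cite{RT} pass sets of clauses between the quantifier levels.
The corresponding proof calculi are $\forall$Exp+Res~\cite{JM15b} and $\forall$Red+Res~\cite{Ten}.

Tentrup~\cite{Ten} merged them into the calculus $\forall$Red+$\forall$Exp+Res.
His main separation~\cite[Theorem~7]{Ten} is a family that has polynomial refutations in the unified calculus and only exponential ones in both of its parts.
The number of quantifier blocks of this family is linear in its size.
Beyersdorff, Chew, Clymo, and Mahajan~\cite{BCCM} later found an obstacle to short prefixes: if the number of blocks is bounded, $\forall$Exp+Res polynomially simulates Q-resolution, and hence $\forall$Red+Res.
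This raises the question of how much the combination gains for a given number of blocks.

In this paper, we answer that question.
For at most $d\ge2$ universal blocks and a unified refutation of size $S$, where $S/d$ exceeds an absolute constant, the better pure calculus needs size $(\Theta(S/d))^{\lfloor d/2\rfloor+1}$ in the worst case (Theorems~\ref{thm:sim} and~\ref{thm:tight}, Corollary~\ref{cor:gap}).
The lower bound uses explicit formulas, and Tentrup's separation is its case $S=\Theta(d)$.
In particular, any number of blocks that tends to infinity allows a superpolynomial separation.
If propositional refutations are not counted, the exponent is exactly $d$ (Theorem~\ref{thm:oracle}).

We then show that the obstacle disappears for the full calculus of~\cite{Ten}, which also has a strengthening rule modelling CAQE's strong UNSAT refinement.
There are polynomial-size formulas with five blocks and $N$ variables that have polynomial refutations in the full calculus, but need size $2^{\Omega(N)}$ if either expansion or strengthening is removed (Theorem~\ref{thm:five}).
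The same lower bound holds for IRM-calc, LQU$^+$-resolution, and merge resolution.
Both the number five and the order of the exponent are optimal for a separation from expansion and strengthened clausal abstraction (Theorem~\ref{thm:four} and the remark before it).
This family is obtained by a probabilistic construction, and the exponent is linear in the number of variables, not in the length of the formula.

\section{Preliminaries}

\subsection{Quantified Boolean Formulas}

We write $[n]=\set{1,\dots,n}$ and consider formulas
\[
  \Phi=\exists X_1\forall X_2\dots\forall X_{2d}\exists X_{2d+1}.\ \textstyle\bigwedge_i C_i
\]
with non-tautological clauses $C_i$, viewed as sets of literals.
The sets $X_1$ and $X_{2d+1}$ may be empty, in which case they do not count as blocks.
The literals of $C_i$ over $X_k$ are denoted by $\lit(i,k)$, and $\lit(i,>k)$ and $\lit(i,\le k)$ are defined accordingly.
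For a clause set $\Gamma$ and an assignment $\alpha$, the set $\Gamma[\alpha]$ results from deleting satisfied clauses and falsified literals.

We identify an \emph{expansion tree} with the nonempty set $T$ of total assignments to the universal variables that label its branches.
It has $|T|$ leaves and at most $(d+1)|T|$ nodes.
Let $\tau\in T$ and let $C$ be a clause not satisfied by $\tau$.
The clause $C^\tau$ is obtained by dropping the universal literals and replacing each existential variable $x$ by a copy $x^\sigma$, where $\sigma$ is the restriction of $\tau$ to the variables bound before $x$.
The set of all these clauses is $\expand(T,\Phi)$.
If it is unsatisfiable, then $\Phi$ is false~\cite{JM15b}.

\subsection{Resolution}

The \emph{size} of a resolution refutation is its number of clauses, and its \emph{width} is the largest number of literals in one of them.
We freely use weakening and tautological clauses, since both can be eliminated without increasing the size.
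Substituting constants or literals for variables maps refutations to refutations that are no larger.
We need three published results.

\begin{description}
\item[(F1)] For every $n$ there is a 3-CNF with $O(n^2)$ variables that has a resolution refutation of size $n^{O(1)}$, but none of width at most $n$ (Bonet and Galesi~\cite{BG}).
\item[(F2)] Suppose a 3-CNF has no refutation of width at most $n$, where $n\ge3$. Then there is a nonempty family $\mathcal H$ of partial assignments such that no member falsifies a clause, $\mathcal H$ is closed under restriction, and every member that assigns at most $n$ variables can be extended within $\mathcal H$ to any further variable (Atserias and Dalmau~\cite{AD}).
\item[(F3)] If a CNF with $n$ variables and clauses of width at most $w$ requires refutation width $W\ge w$, then it requires size $\exp(\Omega((W-w)^2/n))$ (Ben-Sasson and Wigderson~\cite{BW}).
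\end{description}

\subsection{Proof Systems}

A refutation in $\forall$Exp+Res, abbreviated $\Exp$, consists of a tree $T$ and a resolution refutation $\pi$ of $\expand(T,\Phi)$.
Its size is the number of nodes of $T$ plus the size of $\pi$.

The calculi of~\cite{Ten} derive \emph{objects} $P^k$, where $k$ is a level and $P$ is a set of clause indices and, possibly, fresh literals.
We identify clauses with their indices.
The clause $\lit(P^k)$ consists of the fresh literals of $P$ and of all $\lit(i,k)$ with $i\in P$.
By $\Phi|P^k$ we denote the QBF with blocks $X_{k+1},\dots,X_{2d+1}$ and matrix $\set{\lit(i,>k)\mid i\in P}$.
The rules are as follows.

\begin{description}
\item[\rinit] Derive $\set{i}^k$ if $\lit(i,>k)=\emptyset$.
\item[\rred] For even $k>0$, derive $P^{k-1}$ from $P^k$ if $\lit(P^k)$ is not a tautology.
\item[\rres] For odd $k$, given $P_1^k,\dots,P_j^k$ and a resolution refutation of the clauses $\lit(P_t^k)$, derive $P^{k-1}$, where $P$ is the set of indices in $P_1\cup\dots\cup P_j$.
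\item[\rexp] For odd $k$ and a set $P$ of indices, derive $P^{k-1}$ from an $\Exp$ refutation of $\Phi|P^{k-1}$.
\item[\textup{(strengthen)}] For odd $k$ and a fresh variable $a$, derive from $(P\cup\set{i})^k$ the object $(P\cup\set{a})^k$, together with objects $\set{\overline a,j}^k$ for any indices $j$ with $\lit(j,>k)\subseteq\lit(i,>k)$. We say that $a$ \emph{replaces} $i$.
\end{description}
In each case we say that the rule is applied \emph{at level $k$}.
A refutation derives an object of level $0$, the root, and we assume that every rule application contributes to it.
The first three rules form $\forall$Red+Res, abbreviated $\Red$.
The first four form the unified calculus $\forall$Red+$\forall$Exp+Res, abbreviated $\Uni$.
Adding strengthening gives $\RedS$ and the full calculus $\UniS$.

The \emph{size} of a refutation counts its objects, the clauses of all attached resolution refutations, and the nodes of all attached trees.
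In~\cite{Ten}, the leaves and the root of the refutation in \rres{} are not counted, which changes the size by at most a constant factor.
The \emph{oracle size} counts only objects and leaves of trees, so for $\Exp$ it is $|T|$.
It treats SAT calls as free, in the spirit of~\cite{BHP}.
Table~\ref{tab:overview} summarizes our results.

\begin{table}[t]
\caption{Worst-case cost of the better pure calculus, given a combined refutation of cost $S$. In the first two rows, $d\ge2$ and $S/d$ exceeds an absolute constant. The formula has $N$ variables and $|\Phi|$ clauses.}
\label{tab:overview}
\centering
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l@{\quad}l}
\hline
combined & pure & measure & blocks & cost\\
\hline
$\Uni$ & $\Exp,\Red$ & size & $\le d$ universal & $(\Theta(S/d))^{\lfloor d/2\rfloor+1}$\\
$\UniS$ & $\Exp,\RedS$ & oracle size & $\le d$ universal & $(\Theta(S/d))^{d}$\\
$\UniS$ & $\Exp,\RedS$ & size & $\le4$ in total & $O(S+|\Phi|)$\\
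$\UniS$ & $\Exp,\RedS$ & size & $5$ in total & $2^{\Theta(N)}$ with $S=N^{O(1)}$\\
\hline
\end{tabular}
\end{table}

\section{Separating the Proof Calculi}

\subsection{A Lower Bound for Clausal Abstractions}

All our separations need a lower bound for $\Red$ that survives strengthening.
We therefore begin with a way to follow a refutation from its root to inner levels.

A \emph{base object} is an object that is not derived by strengthening. It contains no fresh literals.
A clause set $\Gamma$ \emph{covers} a base object $P^k$ if $\lit(i,>k)$ is a superset of a member of $\Gamma$ for every $i\in P$.

\begin{lemma}\label{lem:descent}
In a $\UniS$ refutation, let $P^{k-1}$ be derived by \rres{} and covered by $\Gamma$.
For every assignment $\alpha$ of $X_k$, the refutation contains a base object of level $k$ that is covered by $\Gamma[\alpha]$.
\end{lemma}
\begin{proof}
Call an index $i$ \emph{good} if $\lit(i,>k)$ is a superset of a member of $\Gamma[\alpha]$.
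Extend $\alpha$ to the fresh variables of level $k$ by making $a$ false exactly if the index it replaces is good.
Call an object of level $k$ good if all its indices are good and all its fresh literals are false.

The extended assignment falsifies $\lit(P_t^k)$ for some premise $P_t^k$.
For an index $i\in P_t$, choose $D\in\Gamma$ with $D\subseteq\lit(i,>k-1)$.
Since $\alpha$ falsifies $\lit(i,k)$, it does not satisfy $D$, and the remainder of $D$ is contained in $\lit(i,>k)$.
Hence $P_t^k$ is good.

Now consider a strengthening in which $a$ replaces $i$.
A conclusion $\set{\overline a,j}^k$ is never good: if $j$ is good, then so is $i$, and $\overline a$ is true.
If the conclusion $(P'\cup\set a)^k$ is good, then so is the premise $(P'\cup\set i)^k$.
Going backwards from $P_t^k$, we thus reach a good base object.
\qed
\end{proof}

A first consequence is a quantitative form of soundness.

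\begin{lemma}\label{lem:sound}
Let $\Phi$ have $d\ge1$ universal blocks and a $\UniS$ refutation of oracle size $S$.
Then $\Phi|P^k$ is false for every base object $P^k$ of the refutation, and $\expand(T,\Phi)$ is unsatisfiable for some $T$ with $|T|\le(1+S/d)^d$.
\end{lemma}
\begin{proof}
We define sets $T_r$ of assignments to $X_{2r+2},X_{2r+4},\dots,X_{2d}$.
The set $T_d$ contains the empty assignment.
For each premise $P^{2r}$ of \rred, fix an assignment $\beta$ of $X_{2r}$ that falsifies $\lit(P^{2r})$.
Let $T_{r-1}$ consist of the all-false assignment, the leaves of the trees used by \rexp{} at level $2r-1$, and all concatenations $\beta\tau$ of such a $\beta$ with some $\tau\in T_r$.
Let $b_r$ be the number of those leaves plus the number of objects of level $2r$.
Then $|T_{r-1}|\le(1+b_r)|T_r|$ and $\sum_r b_r\le S$.
The AM--GM inequality gives $|T_0|\le(1+S/d)^d$.

It remains to show, by downward induction on $k$, that $\expand(T_{\lfloor k/2\rfloor},\Phi|P^k)$ is unsatisfiable for every base object $P^k$.
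For \rinit{} it contains the empty clause, and for \rexp{} it contains the refuted expansion.
For \rred, the branches $\beta\tau$ give a renamed copy of the expansion belonging to the premise.

Finally, let $P^{2r}$ be derived by \rres, let $\Gamma$ be the matrix of $\Phi|P^{2r}$, and suppose that $\mu$ satisfies its expansion along $T_r$.
The variables of $X_{2r+1}$ have only one copy there, so $\mu$ induces an assignment $\alpha$ of them.
Then $\mu$ satisfies the expansion of $\Gamma[\alpha]$ along $T_r$.
By Lemma~\ref{lem:descent}, $\Gamma[\alpha]$ covers some base object $B^{2r+1}$.
So $\mu$ satisfies $\expand(T_r,\Phi|B^{2r+1})$, contrary to the induction hypothesis.
\qed
\end{proof}

\paragraph{Attaching a parity formula.}
We use a variant of the parity formulas of Beyersdorff, Chew, and Janota~\cite{BCJ15}.
For $r\in[n]$, the clause set $\Par_n$ contains the four ternary clauses expressing $p_r=p_{r-1}\oplus w_r$, called the $r$-th \emph{gadget}.
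It also contains
\[
 (z\lor\overline p_0),\quad(\overline z\lor\overline p_0),\quad(z\lor p_n),\quad(\overline z\lor\overline p_n).
\]
Let $d\ge2$ and let $\Psi$ be a QBF over other variables and without an empty clause.
Let its blocks be $X_1,\dots,X_{2d+1}$, where we allow the last two to be empty.
To form $\Psi\lor\Par_n$, add a new variable $s$ to $X_1$, the $w_r$ to $X_{2d-1}$, $z$ to $X_{2d}$, and the $p_r$ to $X_{2d+1}$.
The matrix consists of $s\lor C$ for the clauses $C$ of $\Psi$ and of $\overline s\lor C$ for $C\in\Par_n$.

\begin{lemma}\label{lem:parity}
\begin{enumerate}
\item[(a)] Every $\RedS$ refutation of $\Psi\lor\Par_n$ has at least $2^n$ objects.
\item[(b)] A $\Red$ refutation of $\Psi$ of size $S$ and oracle size $S'$ yields a $\Uni$ refutation of $\Psi\lor\Par_n$ of size $O(S+n+d)$ and oracle size $O(S'+d)$. The same holds for $\RedS$ and $\UniS$.
\end{enumerate}
\end{lemma}
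\begin{proof}
(a) The root is derived by \rres{} and covered by the matrix.
Lemma~\ref{lem:descent}, with $s$ set to true, gives a base object of level $1$ covered by $\Par_n$.
An object covered by $\Par_n$ is never derived by \rinit.
The blocks $X_2,\dots,X_{2d-2}$ contain no variable of $\Par_n$.
By alternately passing to the premise of \rred{} and applying Lemma~\ref{lem:descent}, we therefore reach an object of level $2d-2$ covered by $\Par_n$.
It is derived by \rres.
Hence, for every assignment $\omega$ of $w_1,\dots,w_n$, there is a base object $B_\omega^{2d-1}$ covered by $\Par_n[\omega]$.

Deleting the $w$-literals from $\Par_n$ leaves pairwise distinct binary clauses, whose variables do not occur in $\Psi$.
Thus every index in $B_\omega$ belongs to a clause of $\Par_n$ that is not satisfied by $\omega$.
Suppose that $B_\omega$ contains no clause of the $r$-th gadget.
The existential player can then set $p_0=0$ and $p_n=\overline z$, compute $p_1,\dots,p_{r-1}$ forwards, and compute $p_{n-1},\dots,p_r$ backwards, using the values $\omega$.
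This satisfies $\lit(i,>2d-1)$ for all $i\in B_\omega$, contradicting Lemma~\ref{lem:sound}.
So $B_\omega$ contains, for each $r$, a clause whose $w_r$-literal is false under $\omega$.
It follows that $B_\omega$ determines $\omega$.

(b) Apply \rexp{} at level $2d-1$ to the parity clauses, with two branches that differ in $z$.
The expansion contains two copies $p_r^0,p_r^1$ of each $p_r$ and the unit clauses $\overline{p_0^0}$, $\overline{p_0^1}$, $p_n^0$, $\overline{p_n^1}$.
The two clauses for $p_r^0\leftrightarrow p_r^1$ follow from those for $r-1$ and the two copies of the $r$-th gadget.
This takes $O(1)$ steps, as only five variables are involved.
The expansion thus has a refutation of size $O(n)$.

The resulting object has no literals at the levels $2,\dots,2d-2$.
With $O(d)$ trivial applications of \rred{} and \rres, it reaches level $1$, where its clause is $\overline s$.
The refutation of $\Psi$ remains valid for the new formula, except that the premises of its last step may gain the literal $s$.
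We add the parity object as a premise and resolve $s$ away.
\qed
\end{proof}

The refutation in (b) expands only the innermost universal block, which is also where the implementation in~\cite{Ten} uses expansion.

\subsection{Expansion}

We now determine the cost of replacing a unified refutation by pure expansion.
As in~\cite{BCCM}, the simulation copies a subproof for each sequence of universal reductions that follows it.
The exponent comes from the observation that a path is determined by every second one of its arcs.

\begin{theorem}\label{thm:sim}
Let $q=\lfloor d/2\rfloor+1$.
If $\Phi$ has at most $d$ universal blocks and a $\Uni$ refutation of size $S$, then it has an $\Exp$ refutation of size at most $2(d+2)(1+S/q)^q$.
\end{theorem}
\begin{proof}
The bound is monotone in $d$, so let $\Phi$ have exactly $d$ universal blocks.
We may assume that it has no empty clause.
A \emph{step of rank $r$} is an application of \rres{} or \rexp{} at level $2r+1$.
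Let $\pi_v$ be the resolution refutation attached to the step $v$, and let $c_r$ be the sum of the sizes $|\pi_v|$ over the steps of rank $r$.
Then $\sum_r c_r\le S$.

For every step $v$ that applies \rres{} and every axiom of $\pi_v$, fix a premise that supplies this axiom.
If that premise is obtained by \rred{} from the conclusion of a step $v'$, draw an arc $v\to v'$.
Parallel arcs are identified.
An arc increases the rank by one, and at most $c_r$ arcs leave the steps of rank $r$.
Define
\[
 f(v)=|\pi_v|+\textstyle\sum_{v\to v'}f(v').
\]

\emph{Claim.} If $v$ has conclusion $P^{k-1}$, then the complete expansion of $\Phi|P^{k-1}$ has a resolution refutation of size at most $f(v)$.

We use downward induction on the rank.
For \rexp{} the claim is immediate.
For \rres, it suffices to derive each axiom $\lit(P_t^k)$ of $\pi_v$.
If $P_t^k$ comes from \rinit, possibly followed by \rred, this axiom is itself a clause of the expansion.
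Otherwise $P_t^{k+1}$ is the conclusion of a step $v'$ with $v\to v'$, and some assignment $\beta$ of $X_{k+1}$ falsifies $\lit(P_t^{k+1})$.
Take the refutation for $v'$, prefix all annotations with $\beta$, and add $\lit(P_t^k)$ to every clause.
An axiom that came from clause $i$ and branch $\tau$ becomes a weakening of the expansion of $\lit(i,>k-1)$ along $\beta\tau$.
So we have derived $\lit(P_t^k)$ with $f(v')$ clauses.
This is needed once for each $v'$, which proves the claim.

Let $v_0$ be the step that derives the root.
Then $f(v_0)$ is the number of pairs consisting of a path $v_0\to\dots\to v_r$ and a clause occurrence in $\pi_{v_r}$.
The occurrence determines $v_r$, and $v_0$ is fixed.
The rest of the path is determined by the arcs $v_{r-2}\to v_{r-1}$, $v_{r-4}\to v_{r-3}$, and so on.
Therefore
\begin{align*}
 f(v_0)&\le\sum_{r=0}^d c_r\,c_{r-2}\cdots c_{r\bmod2}\\
 &\le\prod_{r\text{ even}}(1+c_r)+\prod_{r\text{ odd}}(1+c_r)\le2(1+S/q)^q,
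\end{align*}
since each product has at most $q$ factors.
Keeping one branch for every axiom used gives a tree with at most $(d+1)f(v_0)$ nodes.
\qed
\end{proof}

\paragraph{Matching formulas.}
Our formulas extend the idea behind the family of Janota and Marques-Silva~\cite{JM15b}, called $\mathrm{DAG}_n$ in~\cite{Ten}.
In each of $k$ rounds the existential player names one of $m\ge2$ values, and the universal player has to repeat it.
Let $E_r=\set{e_{r,1},\dots,e_{r,m}}$ and $Y=\set{y_1,\dots,y_m}$, and let $U_r$ be a set of $\lceil\log_2m\rceil$ variables.
We write $[U_r\ne j]$ for the clause that is false exactly if $U_r$ encodes $j\in[m]$.
The formula $\Echo_{k,m}$ has the prefix
\[
 \exists E_1\,\forall U_1\,\exists t_1E_2\,\forall U_2\dots\exists t_{k-1}E_k\,\forall U_k\,\exists t_kY
\]
and the clauses
\begin{align*}
 A_r&=e_{r,1}\lor\dots\lor e_{r,m}, &
 B_{r,j}&=\overline e_{r,j}\lor[U_r\ne j]\lor\overline t_r \quad(r\in[k],\ j\in[m]),\\
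 L_0&=t_1\lor\dots\lor t_k\lor y_1, &
 L_j&=\overline y_j\lor y_{j+1}\quad(1\le j<m),\qquad L_m=\overline y_m.
\end{align*}
In the variant $\Echo^+_{k,m}$, a new universal variable $z_r$ is bound directly after each $t_r$, and the literals $z_1,\dots,z_k$ are added to $L_0$.
This formula has $2k$ universal blocks.
The extra blocks allow a $\Red$ refutation to share propositional subproofs.

\begin{lemma}\label{lem:echo-upper}
$\Echo^+_{k,m}$ has a $\Red$ refutation of size $O(km)$, and $\Echo_{k,m}$ has a $\Red$ refutation of oracle size $O(km)$.
\end{lemma}
\begin{proof}
Let $P_{k+1}=\set{L_0,\dots,L_m}$ and $P_r=P_{r+1}\cup\set{A_r,B_{r,1},\dots,B_{r,m}}$.
Put $P_{r,j}=P_{r+1}\cup\set{B_{r,j}}$.

In $\Echo^+_{k,m}$, the levels of $E_r,U_r,t_r,z_r$ are $4r-3,\dots,4r$.
Refuting the chain over $Y$ gives $P_{k+1}^{4k}$ with size $O(m)$.
Given $P_{r+1}^{4r}$, reduction yields $P_{r+1}^{4r-1}$, whose clause is $t_r$.
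For each $j$, one resolution with $\set{B_{r,j}}^{4r-1}$ gives $P_{r,j}^{4r-2}$, whose clause is $[U_r\ne j]$.
Reduction gives $P_{r,j}^{4r-3}$, whose clause is $\overline e_{r,j}$.
From these $m$ objects and $\set{A_r}^{4r-3}$, the rule \rres{} derives $P_r^{4r-4}$.
Each round has size $O(m)$.

In $\Echo_{k,m}$, we derive all objects $P_{r,j}^{2r}$ for $r=k,\dots,1$ and reduce them to level $2r-1$.
For $r=k$, the premises of \rres{} are the initial objects for $L_0,\dots,L_m$ and $B_{k,j}$.
For $r<k$, they are the initial objects for $A_{r+1}$ and $B_{r,j}$, together with the objects $P_{r+1,j'}^{2r+1}$ for $j'\in[m]$, whose clauses are $t_r\lor\overline e_{r+1,j'}$.
The last step combines $\set{A_1}^1$ with the objects $P_{1,j}^1$.
There are $O(km)$ objects in total.
\qed
\end{proof}

\begin{lemma}\label{lem:echo-lower}
Let $\Psi$ be $\Echo_{k,m}$ or $\Echo^+_{k,m}$.
Every $\Exp$ refutation of $\Psi$, or of $\Psi\lor\Par_n$, has at least $m^k$ leaves and at least $m^{k+1}$ clauses.
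\end{lemma}
\begin{proof}
Let $T$ be the tree and let $F$ be the set of axioms used.
Fix $J=(j_1,\dots,j_k)\in[m]^k$.
We say that $\tau$ \emph{follows} $J$ if $U_r$ encodes $j_r$ under $\tau$ for every $r$.
We claim that some $\tau\in T$ follows $J$ and has $L_1^\tau,\dots,L_m^\tau\in F$.

Otherwise we can satisfy $F$.
If $s$ is present, make it false, which satisfies all parity clauses.
Make a copy of $e_{r,j}$ true exactly if $j=j_r$.
Make $t_r^\sigma$ false exactly if $U_r$ encodes $j_r$ under $\sigma$.
This satisfies all copies of $A_r$ and $B_{r,j}$.

The variables of $Y$ are innermost, so each $\tau\in T$ has its own copies of them.
If $\tau$ does not follow $J$, make all these copies false.
This satisfies $L_1^\tau,\dots,L_m^\tau$, and $L_0^\tau$, if present, is satisfied by a copy of some $t_r$.
If $\tau$ follows $J$, choose $j\ge1$ with $L_j^\tau\notin F$ and make $y_i^\tau$ true exactly for $i\le j$.
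This satisfies all other clauses of the chain, and the claim follows.

Different sequences $J$ give different branches $\tau$, and hence disjoint sets of $m$ clauses.
\qed
\end{proof}

Together with the parity formula, this gives a family that meets the bound of Theorem~\ref{thm:sim} and is hard for both pure calculi.

\begin{theorem}\label{thm:tight}
For all $d,m\ge2$ there is an explicit QBF with at most $d$ universal blocks and $O(dm)$ variables and clauses that has a $\Uni$ refutation of size $O(dm)$, but requires size at least $m^{\lfloor d/2\rfloor+1}$ in $\Exp$ and at least $2^{dm}$ in $\RedS$, and hence in $\Red$.
\end{theorem}
\begin{proof}
Take $\Echo^+_{k,m}\lor\Par_{dm}$ with $k=\lfloor d/2\rfloor$.
The upper bound follows from Lemmas~\ref{lem:echo-upper} and~\ref{lem:parity}(b).
The lower bounds are Lemmas~\ref{lem:echo-lower} and~\ref{lem:parity}(a).
\qed
\end{proof}

For $m=2$ and $d=n$, we recover the separation of~\cite[Theorem~7]{Ten}.
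For $m=n$ and any $d=d(n)\le n$ that tends to infinity, we obtain a superpolynomial separation.
To state the general relation, consider all formulas with at most $d$ universal blocks and a $\Uni$ refutation of size at most $S$.
Let $\mathrm{gap}(S,d)$ be the least size within which each of them can be refuted in $\Exp$ or in $\Red$.

\begin{corollary}\label{cor:gap}
There are constants $c,c',c''>0$ such that, for all $d\ge2$ and $S\ge cd$,
\[
 (c'S/d)^{\lfloor d/2\rfloor+1}\le\mathrm{gap}(S,d)\le(c''S/d)^{\lfloor d/2\rfloor+1}.
\]
\end{corollary}
\begin{proof}
Let $q=\lfloor d/2\rfloor+1$, so that $d/2<q\le d$.
The upper bound follows from Theorem~\ref{thm:sim}, as $2(d+2)\le6^q$ and $1+S/q\le3S/d$ for $S\ge d$.
For the lower bound, use Theorem~\ref{thm:tight} with a suitable $m=\Theta(S/d)$, and note that $2^{dm}\ge m^q$.
\qed
\end{proof}

When propositional refutations are free, the extra blocks of $\Echo^+$ are not needed, and the exponent becomes $d$.

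\begin{theorem}\label{thm:oracle}
Let $d,m\ge2$.
A QBF with at most $d$ universal blocks and a $\UniS$ refutation of oracle size $S$ has an $\Exp$ refutation of oracle size at most $(1+S/d)^d$.
Conversely, there is an explicit QBF with $d$ universal blocks that has a $\Uni$ refutation of oracle size $O(dm)$, but requires oracle size at least $m^d$ in both $\Exp$ and $\RedS$.
\end{theorem}
\begin{proof}
The first part follows from Lemma~\ref{lem:sound}, whose bound is monotone in $d$.
For the second, apply Lemmas~\ref{lem:parity}--\ref{lem:echo-lower} to $\Echo_{d,m}\lor\Par_{dm}$.
\qed
\end{proof}

\subsection{Combining Both Extensions}

By Theorem~\ref{thm:sim}, an exponential separation with a fixed prefix must use strengthening.
By Theorem~\ref{thm:oracle}, it must also rest on the difficulty of refuting the expansion, because a small expansion tree always exists.
We achieve this by using strengthening to introduce names for the assignments of small sets of variables.

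\begin{example}
Take the prefix $\exists x_1x_2\forall u\exists y_1y_2$.
For $\gamma\in\set{0,1}^2$ and $j\in[2]$, take the clause $[x_j=\gamma_j]\lor u\lor[y\ne\gamma]$, where $[x_j=\gamma_j]$ is a literal.
The four clauses with $j=1$ are contradictory at level $3$ and yield an object of level $1$.
Strengthening it four times gives $a_{00}\lor a_{01}\lor a_{10}\lor a_{11}$ and all clauses $\overline a_\gamma\lor[x_j=\gamma_j]$.
The parity $x_1\oplus x_2$ is now expressed by the single clause $a_{01}\lor a_{10}$.
\end{example}

\paragraph{The propositional part.}
We substitute overlapping parities into the formula of (F1).
This is Razborov's hardness condensation~\cite{Raz}; see also~\cite{BN} for the closure and peeling arguments.
We include proofs for the parameters that we need.

Let $n$ be sufficiently large, and let $G$ be the formula of (F1), with variables $g_1,\dots,g_M$.
Put $\Delta=\lceil\log_2M\rceil+2$ and $\kappa=\lfloor n/(256\Delta)\rfloor$, so that $2^\Delta=O(n^2)$.
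For sets $N_1,\dots,N_M\subseteq[n]$ and $I\subseteq[M]$, let $\partial I$ be the set of elements that lie in $N_i$ for exactly one $i\in I$.

\begin{lemma}\label{lem:expander}
There are nonempty sets $N_1,\dots,N_M\subseteq[n]$ of size at most $\Delta$ such that $|\partial I|\ge\Delta|I|/2$ whenever $|I|\le\kappa$.
\end{lemma}
\begin{proof}
Let each $N_i$ be the set of values of $\Delta$ independent uniform draws from $[n]$.
Fix $I$ with $1\le|I|=t\le\kappa$ and expose its $t\Delta$ draws in order.
Each draw repeats an earlier value with conditional probability at most $1/256$.
The probability of at least $t\Delta/4$ repeats is therefore at most
$2^{t\Delta}\cdot256^{-t\Delta/4}=2^{-t\Delta}\le(4M)^{-t}$.
With fewer repeats, at least $t\Delta/2$ values are drawn exactly once, and they lie in $\partial I$.
Summing over all $I$, the probability of failure is at most $\sum_{t\ge1}4^{-t}=1/3$.
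\qed
\end{proof}

Fix such sets, and interpret $g_i$ as $\bigoplus_{j\in N_i}x_j$.
We define a CNF $G^\oplus$ over $x_1,\dots,x_n$.
For a clause $C$ of $G$, let $N_C$ be the union of the sets $N_i$ with $g_i$ occurring in $C$.
For each assignment of $(x_j)_{j\in N_C}$ whose parities falsify $C$, the formula $G^\oplus$ contains the clause that excludes exactly this assignment.
Thus $G^\oplus$ is unsatisfiable and has $n^{O(1)}$ clauses of width at most $3\Delta$.

\begin{lemma}\label{lem:condensed}
Every resolution refutation of $G^\oplus$ has size $2^{\Omega(n)}$.
\end{lemma}
\begin{proof}
Let $W=\lfloor\kappa\Delta/4\rfloor=\Omega(n)$.
By (F3), it suffices to prove that every refutation has width at least $W$.

Let $J\subseteq[n]$ with $|J|\le W$.
Call $I\subseteq[M]$ \emph{$J$-confined} if $|I|\le\kappa$ and $\partial I\subseteq J$.
By Lemma~\ref{lem:expander}, such a set has size at most $2W/\Delta\le\kappa/2$.
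As $\partial(I\cup I')\subseteq\partial I\cup\partial I'$, the union of two $J$-confined sets is $J$-confined.
So there is a largest one, $\cl(J)$.
It is monotone in $J$, and $\cl(\emptyset)=\emptyset$.

Let $\mathcal H$ be the family that (F2) provides for $G$.
Call an assignment $\rho$ of $(x_j)_{j\in J}$ \emph{safe} if it has a total extension whose parities, restricted to the $g_i$ with $i\in\cl(J)$, form a member $h$ of $\mathcal H$.
The empty assignment is safe, and restrictions of safe assignments are safe.
A safe assignment falsifies no clause of $G^\oplus$.
Indeed, if it falsified one that stems from $C$, then $N_C\subseteq J$.
Every $g_i$ in $C$ would then have $i\in\cl(J)$, and $h$ would falsify $C$.

Next, let $\rho$ be safe with $|J|<W$, and let $J'=J\cup\set j$.
We show that $\rho$ has a safe extension to $J'$.
Since $|\cl(J')|\le n$, we can extend $h$ to a member $h'\in\mathcal H$ on $\cl(J')$.
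We claim that, for every $I$ with $\cl(J)\subseteq I\subseteq\cl(J')$, some total extension of $\rho$ has the parities prescribed by $h'$ on $I$.
This holds for $I=\cl(J)$.
A larger $I$ is not $J$-confined, so there is $j^*\in\partial I\setminus J$.
Let $i$ be the unique member of $I$ with $j^*\in N_i$.
Then $i\notin\cl(J)$, as otherwise $j^*\in\partial\,\cl(J)\subseteq J$.
By induction, take an extension that is correct on $I\setminus\set i$, and flip $x_{j^*}$ if the parity of $N_i$ is wrong.
This proves the claim.
For $I=\cl(J')$, restricting the total extension to $J'$ gives the required safe assignment.

Suppose now that a refutation has width less than $W$.
Walk backwards from the empty clause, keeping a safe assignment to the variables of the current clause that falsifies it.
At a resolution step, extend the assignment to the pivot, move to a falsified premise, and restrict.
The walk ends at a falsified clause of $G^\oplus$, which is impossible.
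\qed
\end{proof}

\paragraph{The quantified formula.}
Let $\Psi_n$ have the prefix $\exists x_1\dots x_n\forall u\exists y_1\dots y_n$.
Its matrix consists of $G^\oplus$ and the clauses
\[
 K_{i,\gamma,j}=[x_j=\gamma_j]\lor u\lor\bigvee_{l\in N_i}[y_l\ne\gamma_l]
 \qquad(i\in[M],\ \gamma\in\set{0,1}^{N_i},\ j\in N_i).
\]

\begin{lemma}\label{lem:names}
$\Psi_n$ has a $\RedS$ refutation of size $n^{O(1)}$.
\end{lemma}
\begin{proof}
For each $i$, fix $j_i\in N_i$.
The level-$3$ parts of the clauses $K_{i,\gamma,j_i}$ exclude all assignments of $(y_l)_{l\in N_i}$, so they have a refutation of size $O(2^\Delta)$.
By \rres{} and \rred{} we obtain $\set{K_{i,\gamma,j_i}\mid\gamma\in\set{0,1}^{N_i}}^1$.
Replace its indices one after another by fresh variables $a_{i,\gamma}$.
The part of $K_{i,\gamma,j}$ after level $1$ does not depend on $j$, so strengthening provides objects with the clauses
\begin{equation}\label{eq:names}
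 \textstyle\bigvee_\gamma a_{i,\gamma}
 \qquad\text{and}\qquad
 \overline a_{i,\gamma}\lor[x_j=\gamma_j]\quad(\gamma\in\set{0,1}^{N_i},\ j\in N_i).
\end{equation}
The clauses of $G^\oplus$ are available at level $1$ by \rinit.
It remains to refute them together with \eqref{eq:names} by resolution.
We use two observations.
\begin{enumerate}
\item[(i)] If $\gamma$ and $\gamma'$ disagree on a common position, then $\overline a_{i,\gamma}\lor\overline a_{i',\gamma'}$ follows from \eqref{eq:names} in one step.
\item[(ii)] Let $V$ be a set of variables. From $D\cup V$ and the clauses $D'\cup\set{\overline a}$ for $a\in V$, the clause $D\cup D'$ follows in $|V|$ steps.
\end{enumerate}
For a literal $\ell$ over $g_i$, let $V(\ell)$ be the set of all $a_{i,\gamma}$ such that the parity of $\gamma$ satisfies $\ell$.
The first clause in \eqref{eq:names} is $V(\ell)\cup V(\overline\ell)$.
We derive $V(C)=\bigcup_{\ell\in C}V(\ell)$ for each clause $C$ in the short refutation of $G$.

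Let $C=\ell_1\lor\dots\lor\ell_b$ be a clause of $G$, where $b\le3$.
For each tuple with $a_t\in V(\overline\ell_t)$ for $t\in[b]$, we first derive $\overline a_1\lor\dots\lor\overline a_b$.
If two of the named assignments disagree, we use (i).
Otherwise their union is excluded by a clause of $G^\oplus$, and we resolve away its literals with the binary clauses of \eqref{eq:names}.
We then apply (ii) with the clause $V(\ell_t)\cup V(\overline\ell_t)$, successively for $t=1,\dots,b$ and each time for all choices of $a_{t+1},\dots,a_b$.
The result is $V(C)$.

Let $C\cup C'$ be the resolvent of $C\cup\set{g_i}$ and $C'\cup\set{\overline g_i}$.
For each $a\in V(g_i)$, observations (i) and (ii) turn $V(C')\cup V(\overline g_i)$ into $V(C')\cup\set{\overline a}$.
Another use of (ii), with $V(C)\cup V(g_i)$, gives $V(C\cup C')$.

Each clause costs $2^{O(\Delta)}=n^{O(1)}$ steps, and $V(\emptyset)$ is the empty clause.
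\qed
\end{proof}

Without strengthening, the clauses $K_{i,\gamma,j}$ do not help.
The \emph{skeleton} of a QBF is its matrix with all universal literals deleted.
The next lemma also covers IRM-calc~\cite{BCJ14}, which extends IR-calc, LQU$^+$-resolution~\cite{BWJ}, which extends Q-resolution and its long-distance and universal variants, and merge resolution~\cite{BBM}.

\begin{lemma}\label{lem:skeleton}
A refutation of size $S$ in $\Uni$, $\Exp$, IRM-calc, LQU$^+$-resolution, or merge resolution yields a resolution refutation of the skeleton of size at most $S$.
\end{lemma}
\begin{proof}
For the last four calculi, erase all annotations, all universal literals (merged or not), and all merge maps.
Axioms become clauses of the skeleton.
A resolution on an existential pivot becomes a resolution step, up to weakening.
After any other inference, the conclusion contains one of the premises.

For $\Uni$, map $P^k$ to the clause $D(P^k)$ of all existential literals in $\bigcup_{i\in P}\lit(i,\le k)$.
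For \rinit{} this is a clause of the skeleton, and \rred{} does not change it.
For \rres{} with conclusion $P^{k-1}$, add $D(P^{k-1})$ to all clauses of the attached refutation.
Its axioms become weakenings of the clauses $D(P_t^k)$, and its last clause becomes $D(P^{k-1})$.
For \rexp, erase the annotations and do the same.
The axioms then become weakenings of clauses of the skeleton.
The root is mapped to the empty clause.
\qed
\end{proof}

We can now prove the separation for a fixed prefix.

\begin{theorem}\label{thm:five}
For all sufficiently large $n$ there is a QBF with prefix type $\exists\forall\exists\forall\exists$, with $4n+4$ variables and $n^{O(1)}$ clauses, that has a $\UniS$ refutation of size $n^{O(1)}$ and requires size $2^{\Omega(n)}$ in each of $\RedS$, $\Uni$, $\Exp$, IRM-calc, LQU$^+$-resolution, and merge resolution.
\end{theorem}
\begin{proof}
Take $\Psi_n\lor\Par_n$ with $d=2$.
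The upper bound follows from Lemmas~\ref{lem:names} and~\ref{lem:parity}(b), and the lower bound for $\RedS$ is Lemma~\ref{lem:parity}(a).
A refutation in any of the other calculi gives a resolution refutation of the skeleton by Lemma~\ref{lem:skeleton}.
In it, set $s$ to false and substitute $x_j$ for $y_j$ for all $j$.
The parity clauses are satisfied, and the clauses stemming from $K_{i,\gamma,j}$ become tautologies.
What remains is a refutation of $G^\oplus$, so Lemma~\ref{lem:condensed} applies.
\qed
\end{proof}

The order of the exponent is optimal.
The game tree of a false QBF with $N$ variables gives a tree-like, level-ordered Q-resolution refutation of size $2^{O(N)}$.
Such refutations are polynomially simulated by $\Exp$~\cite{JM15b} and by $\Red$~\cite[Theorem~2]{Ten}.
The number of blocks is optimal as well.

\begin{theorem}\label{thm:four}
Let $\Phi$ have at most four quantifier blocks, $|\Phi|$ clauses, and a $\UniS$ refutation of size $S$.
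Then $\Phi$ has a refutation of size $O(S+|\Phi|)$ in $\Exp$ or in $\RedS$.
\end{theorem}
\begin{proof}
An application of \rexp{} at level $1$ contains an $\Exp$ refutation of $\Phi$, so assume that there is none.
Call an application at level $k$ \emph{idle} if no existential variable is bound after level $k$.
If an idle application has conclusion $P^{k-1}$, every clause of its expansion equals $\lit(i,k)$ for some $i\in P$.
Each object $\set i^k$ is derivable by \rinit{} and at most one \rred.
We can therefore replace the application by \rres, with these objects as premises and the same resolution refutation.
The new objects can be shared, so there are $O(|\Phi|)$ of them.
If all applications are idle, we obtain a $\RedS$ refutation.

An application that is not idle must be at level $3$, with $d=2$ and $X_5\ne\emptyset$.
As there are at most four blocks, $X_1$ is empty.
The conclusion $P^2$ is a premise of \rred, so some assignment $\beta$ of $X_2$ falsifies $\lit(P^2)$.
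Prefixing all branches and annotations of this application with $\beta$ gives an $\Exp$ refutation of $\Phi$.
\qed
\end{proof}

\section{Related Work}

The calculi $\Red$, $\Uni$, and their strengthened versions are due to Tentrup~\cite{Ten}, as is the idea of joining a formula that is hard for expansion with a parity formula.
He separated $\RedS$ from $\Red$ with a family of three blocks.
That family is easy for $\Exp$ and for Q-resolution, unlike the one in Theorem~\ref{thm:five}.

The closest later result is the simulation of Q-resolution by $\Exp$ for bounded alternation~\cite{BCCM}.
Theorem~\ref{thm:sim} applies its copying idea to the unified calculus, and Theorem~\ref{thm:tight} shows that the exponent obtained there is exact.
Beyersdorff and Blinkhorn~\cite{BB} derive lower bounds for expansion from properties of winning strategies, and the count of leaves in Lemma~\ref{lem:echo-lower} is an argument of this kind.
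They also show that, without propositional hardness, separating IR-calc from $\Exp$ needs unbounded alternation.
Theorem~\ref{thm:oracle} is a tight counterpart for $\UniS$.
B\"ohm and Beyersdorff~\cite{BoB} recently modelled the core procedure of CAQE by a proof system of its own.
They bound its proof size by a width measure, with the number of alternations in the exponent, and compare it with Q-resolution and QCDCL when SAT calls are free.
Their subject is the basic algorithm, whereas ours is the effect of its two extensions.

Lemma~\ref{lem:condensed} combines hardness condensation~\cite{Raz,BN} with the formulas of~\cite{BG}.
Substituted ordering principles were used by Segerlind, Buss, and Impagliazzo~\cite{SBI} to separate the levels of $k$-DNF resolution.
Representing a literal by a set of values of a many-valued variable, as in Lemma~\ref{lem:names}, resembles the separation of 2-way from $d$-way branching by Hwang and Mitchell~\cite{HM}.

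\section{Conclusion}

We have determined how much the unified calculus gains over its two parts for a given number $d\ge2$ of universal blocks.
Without strengthening, the worst-case gain is a polynomial of degree exactly $\lfloor d/2\rfloor+1$ in Tentrup's size measure.
With strengthening, an exponential gain over both expansion and strengthened clausal abstraction first appears at five quantifier blocks.

These results concern the existence of short refutations, and we have not shown that a solver finds them.
It also remains to give an explicit family with the parameters of Theorem~\ref{thm:five}, and to find the best separation for five blocks as a function of the formula length.

\begin{thebibliography}{99}

\bibitem{AD} Atserias, A., Dalmau, V.: A combinatorial characterization of resolution width. J. Comput. Syst. Sci. 74(3) (2008)

\bibitem{BWJ} Balabanov, V., Widl, M., Jiang, J.R.: QBF resolution systems and their proof complexities. In: SAT (2014)

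\bibitem{BW} Ben-Sasson, E., Wigderson, A.: Short proofs are narrow---resolution made simple. J. ACM 48(2) (2001)

\bibitem{BN} Berkholz, C., Nordstr\"om, J.: Supercritical space-width trade-offs for resolution. In: ICALP (2016). arXiv:1612.07162

\bibitem{BB} Beyersdorff, O., Blinkhorn, J.: Genuine lower bounds for QBF expansion. In: STACS (2018)

\bibitem{BBM} Beyersdorff, O., Blinkhorn, J., Mahajan, M.: Building strategies into QBF proofs. J. Autom. Reason. 65(1) (2021)

\bibitem{BCCM} Beyersdorff, O., Chew, L., Clymo, J., Mahajan, M.: Short proofs in QBF expansion. In: SAT (2019). ECCC TR18-102

\bibitem{BCJ14} Beyersdorff, O., Chew, L., Janota, M.: On unification of QBF resolution-based calculi. In: MFCS (2014)

\bibitem{BCJ15} Beyersdorff, O., Chew, L., Janota, M.: Proof complexity of resolution-based QBF calculi. In: STACS (2015)

\bibitem{BHP} Beyersdorff, O., Hinde, L., Pich, J.: Reasons for hardness in QBF proof systems. ECCC TR17-044 (2017)

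\bibitem{BoB} B\"ohm, B., Beyersdorff, O.: Towards understanding the complexity of CAQE: a proof-theoretic analysis of its core procedure. arXiv:2611.19613 (2026). Preliminary version in SAT 2026

\bibitem{BG} Bonet, M.L., Galesi, N.: Optimality of size-width tradeoffs for resolution. Comput. Complexity 10(4) (2001)

\bibitem{HM} Hwang, J., Mitchell, D.G.: 2-way vs.\ $d$-way branching for CSP. In: CP (2005)

\bibitem{JKMC} Janota, M., Klieber, W., Marques-Silva, J., Clarke, E.M.: Solving QBF with counterexample guided refinement. Artif. Intell. 234 (2016)

\bibitem{JM15a} Janota, M., Marques-Silva, J.: Solving QBF by clause selection. In: IJCAI (2015)

\bibitem{JM15b} Janota, M., Marques-Silva, J.: Expansion-based QBF solving versus Q-resolution. Theor. Comput. Sci. 577 (2015)

\bibitem{RT} Rabe, M.N., Tentrup, L.: CAQE: a certifying QBF solver. In: FMCAD (2015)

\bibitem{Raz} Razborov, A.A.: A new kind of tradeoffs in propositional proof complexity. J. ACM 63(2) (2016)

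\bibitem{SBI} Segerlind, N., Buss, S.R., Impagliazzo, R.: A switching lemma for small restrictions and lower bounds for $k$-DNF resolution. SIAM J. Comput. 33(5) (2004)

\bibitem{Ten} Tentrup, L.: On expansion and resolution in CEGAR based QBF solving. In: CAV (2017). arXiv:1803.09559

\end{thebibliography}

\end{document}
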